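# Low-degree hardness of learning block graphons with a growing number of blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study efficient learning of a $k$-block graphon from one $n$-vertex graph of average degree $d$. Error is measured by the squared Gromov–Wasserstein distance, divided by the squared edge density. Known polynomial-time algorithms have error $O(k/d+\sqrt{k/n})$. For $k\le\sqrt n$, exponential time replaces $k/d$ by $(\log k)/d$. Ding, Hua, Slot and Steurer gave evidence that the term $k/d$ is necessary for constant $k$, and asked whether a gap persists for $k\le\sqrt n$.

Their bound does not extend to diverging $k$ on their hard instance, the symmetric block model: we learn that model with error $O(k^{1/3}/d)$. We then construct harder instances, for $k\to\infty$ and $k\le d\le n/2$.

- Let $k\le n^{(1-\delta)/2}$, and assume their low-degree conjecture for certain non-symmetric block models. Then algorithms running in time $\exp(n^\delta)$ have error $\Omega\big(\frac kd\min\{(\log k)^{-1/4},(d/k^2)^{1/3}\}\big)$. At $d=k$ this is a computational–statistical gap polynomial in $k$.
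- Under their extended conjecture, and if also $d\ge k^2n^{-\delta/2}$, the bound improves to the optimal $\Omega(k/d)$.
- Unconditionally, if $k^2\log^4k\le n$, there are two $k$-block graphons at error $\Omega(k/d)$ from each other that no polynomial of degree $n/k^2$ weakly separates.

## 1 Introduction

A stochastic block model poses two learning problems. One is to find the labels of the vertices, or the matrix of edge probabilities. The other is to find the parameters of the model, that is, its graphon. Low-degree lower bounds for the first problem now allow many communities [LG24, SW25, CMSW25]. Their hard instances have a fixed, known graphon, so they say nothing about the second problem.

**Block graphons.** Throughout, $\rho=d/n\le 1/2$.

**Definition 1.1 (Block model).** A *kernel* is a symmetric $k\times k$ matrix $A$ with zero row sums and $0\le\rho(1+A_{ab})\le1$. Its graphon is $W_A(x,y)=\rho(1+A_{\lceil kx\rceil,\lceil ky\rceil})$. To sample $Y\sim P_A$, draw independent uniform labels $z_1,\dots,z_n\in[k]$, then include each edge $ij$ independently with probability $\rho(1+A_{z_iz_j})$. We write $\mathcal W_k$ for the set of graphons $W_A$ with $\max|A_{ab}|\le1/2$.

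The zero kernel gives $Q=\mathbb G(n,\rho)$. The *symmetric block model* has kernel $\varepsilon(I-\frac1k\mathbf 1\mathbf 1^\top)$, with $\varepsilon\in[0,1]$.

**Definition 1.2 (Error).** Let $\mathrm{GW}(\hat W,W)=\inf_\phi\|\hat W-W^\phi\|_2$, where $\phi$ ranges over measure-preserving bijections of $[0,1]$ and $W^\phi(x,y)=W(\phi(x),\phi(y))$. The *error* is
$$\mathrm{err}(\hat W,W)=\rho^{-2}\,\mathrm{GW}(\hat W,W)^2 .$$
A learning algorithm receives $Y,k,d$ and outputs a step function $\hat W$ with $\mathrm{poly}(n)$ blocks.

For $k\le\sqrt n$, least squares achieves error $O((\log k)/d+\sqrt{k/n})$ [KTV17]. The known efficient algorithms achieve $O(k/d+\sqrt{k/n})$ [Xu18, CDD+24].

**The low-degree conjecture.** The degree-$D$ advantage of $P$ over $P'$ is
$$\mathrm{Adv}_{\le D}(P,P')=\sup_{\deg f\le D}\frac{\mathbb E_Pf}{\sqrt{\mathbb E_{P'}f^2}} .$$
We use Conjectures 1.3 and 3.2 of [DHSS25], which follow [MW23], in the form they take for tests. A test may be randomized and may depend on the parameters of $P$.

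**Conjecture 1.3.** Fix $\delta\in(0,1)$ and let $P$ be a block model. Suppose a test running in time $O(\exp(n^\delta))$ accepts with probability $\Omega(1)$ under $P$ and with probability $q$ under $Q$.

- (a) *Basic form.* If $\mathrm{Adv}_{\le n^\delta}(P,Q)=O(1)$, then $q=\Omega(1)$.
- (b) *Extended form.* $q=\Omega\big(\mathrm{Adv}_{\le n^\delta}(P,Q)^{-2}\big)$.

More general low-degree conjectures have counterexamples [BHJK25, Mao26]. We assume Conjecture 1.3 only for specific models below the Kesten–Stigum threshold.

**Growing number of blocks.** From the basic form, [DHSS25, Theorem 2.7] rules out error $k/(9d)$ with probability $1-o(1)$ when $k=O(1)$. That paper ends by asking whether there is a gap for $k\le\sqrt n$. We address this question together with its quantitative version.

**Question 1.4.** For growing $k$, is there a computational–statistical gap for learning the graphon? Is $k/d$ the right term for efficient algorithms?

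## 2 Main result

### 2.1 Computational lower bound for general algorithms

**Theorem 2.1 (Conditional lower bound).** There is a universal $c>0$ with the following property. Fix $\delta\in(0,1)$ and $p>0$. Let $k\to\infty$ with $k\le n^{(1-\delta)/2}$ and $k\le d\le n/2$.

(a) Assume Conjecture 1.3(a) for the models $P_B$ of Definition A.1. Then no $\exp(n^\delta)$-time algorithm achieves, with probability at least $p$ on every graphon in $\mathcal W_k$, error at most
$$c\cdot\frac kd\cdot\min\big\{(\log k)^{-1/4},\ (d/k^2)^{1/3}\big\}.$$

(b) Assume Conjecture 1.3(b) for the same models, and let $d\ge k^2n^{-\delta/2}$. Then the same holds for error $c\,k/d$.

At $d=k$, part (a) gives $\Omega(k^{-1/3})$, while least squares achieves $O(k^{-1/2})$. So the basic conjecture yields a gap for every diverging $k\le n^{1/2-\Omega(1)}$.

Part (b) matches the term $k/d$ of the known algorithms. With $\delta=1/2$, it covers all $k\le n^{1/4}$ and all $d\ge k$. Both parts exclude any constant success probability.

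When $d\ge k^2$, we invoke the extended form only for an advantage of size $k^{O(1)}$. Li [Li26, Proposition 1.6] derives statements of that form from the usual low-degree heuristic for an auxiliary many-sample problem.

### 2.2 Unconditional low-degree lower bound

Against polynomials we obtain the term $k/d$ for every $d\ge k$ and all $k$ up to $\sqrt n/\log^2n$.

**Theorem 2.2 (Distant but indistinguishable graphons).** There are universal $c,k_0>0$ with the following property. If $k\ge k_0$, $k^2\log^4k\le n$ and $k\le d\le n/2$, then there are $W,W'\in\mathcal W_k$ with $\mathrm{err}(W,W')\ge ck/d$ such that every polynomial $f$ of degree at most $n/k^2$ satisfies
$$(\mathbb E_Wf-\mathbb E_{W'}f)^2\le k^{-1/2}\min\{\mathrm{Var}_Wf,\mathrm{Var}_{W'}f\}.$$

**Corollary 2.3.** In the setting of Theorem 2.2, let the true graphon $W^\circ$ be $W$ or $W'$.

(a) As an estimator of the number $\mathrm{GW}(W^\circ,W')/\rho$, every polynomial of degree at most $n/k^2$ has mean squared error at least $ck/(9d)$ in one of the two cases.

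(b) An algorithm that achieves error $ck/(16d)$ with probability $2/3$ in both cases yields a test between them that is correct with probability $2/3$. The additional time is $n^{O(\log n)}$.

**Related work.** The term $k/d$ was suggested to be inherent in [CDD+24], by analogy with [LG24]. To our knowledge, the only earlier computational lower bound stated for this loss is the constant-$k$ result of [DHSS25]. Low-degree bounds between two planted models were developed for counting communities in [RSWY23] and made sharp, for a fixed number of communities, in [SGSW26]. We use the same kind of dual certificate. The choice of the two models and the estimate of the certificate are different here.

### 2.3 The limit of the symmetric block model

New instances are necessary for these results.

**Theorem 2.4 (Learning the symmetric model).** Consider the symmetric block model with $k\ge2$ and unknown $\varepsilon\in[0,1]$.

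(a) A polynomial-time algorithm achieves expected error $O(k^{1/3}/d)$.

(b) Fix $\delta\in(0,1)$ and $C>0$. Let $k\to\infty$, $k\le n^{(1-\delta)/2}$ and $d/k^{4/3}\to\infty$. Assume Conjecture 1.3(a) for the symmetric model. Then no $\exp(n^\delta)$-time algorithm achieves error $Ck^{1/3}/d$ with probability $1-o(1)$ for every $\varepsilon$.

By (a) and Markov's inequality, the conclusion of [DHSS25, Theorem 2.7] fails for the symmetric model whenever $k\to\infty$. The algorithm counts signed triangles. Detection is already known to be easier than recovery in this regime [CMSW25].

## 3 Preliminaries

### 3.1 Low-degree framework

We identify a graph $\alpha$ on $[n]$ with its edge set. It has $\ell=\ell(\alpha)$ edges and $v=v(\alpha)$ non-isolated vertices, whose degrees are $\Delta_i$. It is *even* if all degrees are even. Put
$$\bar Y_{ij}=Y_{ij}/\rho-1,\qquad t(\alpha,A)=\mathbb E_{P_A}\prod_{ij\in\alpha}\bar Y_{ij}=\mathbb E_z\prod_{ij\in\alpha}A_{z_iz_j}.$$
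This quantity is multiplicative over connected components. It vanishes on trees because $A$ has zero row sums.

Let $J=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. A kernel is *signed* if it has the form $(C\otimes J)\oplus0$. We write $\|\cdot\|$ for the operator norm.

**Lemma 3.1.** Let $A$ be a signed $k\times k$ kernel. Then $t(\alpha,A)=0$ unless $\alpha$ is even. For connected $\alpha$, we have $|t(\alpha,A)|\le\mathrm{rank}(A)\,k^{-v}\|A\|^\ell$.

**Theorem 3.2 (Bounds on the advantage).** Let $C_0=10^5$, $\Lambda>0$, $s=d\Lambda^2/k^2$ and $D\le n/k^2$.

(i) Let $\ell_0\in\{3,4\}$ and $C_0s\le1/2$. Suppose a $k\times k$ kernel $A$ satisfies $|t(\alpha,A)|\le Rk^{-v}\Lambda^\ell$ for all connected $\alpha$, and $t(\alpha,A)=0$ when $1\le\ell<\ell_0$. Then $\log\mathrm{Adv}_{\le D}(P_A,Q)^2=O(R^2s^{\ell_0})$.

(ii) Let $A,A'$ be signed $k\times k$ kernels with entries in $[-\frac12,\frac12]$ and norm at most $\Lambda$. Suppose $t(\alpha,A)=t(\alpha,A')$ for all connected $\alpha$ with $\ell\le L$ and $\ell-v<X$. Then
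$$\log\mathrm{Adv}_{\le D}(P_A,P_{A'})^2\le k^2\sum_{\substack{3\le v\le\ell\le D\\ \ell>L\ \text{ or }\ \ell-v\ge X}}(C_0s)^\ell\Big(\frac{\ell k^2}{n}\Big)^{\ell-v}.$$

### 3.2 Random patterns

Let $B$ be a symmetric $r\times r$ matrix whose entries on and above the diagonal are independent and uniform in $\{\pm1,\pm2\}$. For a universal $C_1$, we have $\|B\|\le C_1\sqrt r$ with probability at least $1/2$ [Ver18, Section 4.4]. Let $\mathcal D_r$ be the law of $B$ conditioned on this event.

An array $(u_{ab})_{a<b}$ *matches* $B$ if $u_{ab}=|B_{ab}|$ for at least three quarters of the pairs $a<b$. By Hoeffding's inequality, every fixed array satisfies
$$\Pr_{B\sim\mathcal D_r}[u\text{ matches }B]\le2e^{-r(r-1)/16}.\tag{3.1}$$

### 3.3 Organization

Section 4 outlines the arguments. Appendix A proves Theorem 2.1, Appendix B proves Theorem 2.2 and its corollary, and Appendix C proves Theorem 2.4. Appendix D proves Lemma 3.1 and Theorem 3.2.

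## 4 Techniques

### 4.1 Lower bound for general algorithms

The reduction in [DHSS25] tests the graphon against $Q$. For large $k$ this test is easy at error $k/d$, because short cycles add up the contributions of all $k$ eigenvalues. We instead test for one small piece of the graphon.

**Hiding one gadget among many.** A gadget occupies $2K\ll k$ blocks. Given a graph that may contain one gadget, we plant about $k/(4K)$ more of them ourselves. The original gadget is then exchangeable with the new ones, so an accurate learner must reproduce it with constant probability. This is a direct-sum argument in the spirit of Assouad's lemma. It also resembles the hidden-sample argument of [Li26].

**Recognizing the gadget.** Graphons are defined only up to relabeling, and identical gadgets could not be told apart. We therefore write a random $r\times r$ pattern into the magnitudes of each gadget. The pattern has about $r^2/2$ bits, while searching for it takes $k\,r^{O(r)}$ trials. So $r\asymp\sqrt{\log k}$ already makes a chance match unlikely.

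### 4.2 Unconditional lower bound

There are $e^{\Omega(k^2)}$ well-separated $k$-block graphons, as in the statistical lower bounds of [KTV17, MS18]. Only $k^{1.95}$ subgraph densities matter to low-degree polynomials. By the pigeonhole principle, two distant graphons agree on all of them exactly.

The remaining subgraphs enter the certificate through the Taylor coefficients of a ratio of two generating functions. For signed kernels, each connected term in these functions is a closed walk. This gives a zero-free polydisc whose radii come from the normalized adjacency matrix. Cauchy's estimate on that polydisc loses only a constant factor per edge once we sum over graphs, which is what allows degree $n/k^2$.

## 5 Conclusion and future directions

The term $k/d$ is optimal for low-degree polynomials up to nearly $\sqrt n$ blocks. For general algorithms we obtain it in a smaller range and under the extended conjecture. Two questions remain.

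- Does the basic conjecture already imply error $\Omega(k/d)$ for all $d\ge k$?
- Can the factor $\log^4k$ be removed from Theorem 2.2?

## A Computational lower bound for general algorithms

**Definition A.1 (Gadgets).** Let $r\ge2$, let $h\ge2$ be a power of two with $K:=rh\le k/4$, and let $0<\varepsilon\le1/4$. Let $H$ be the $h\times h$ Sylvester–Hadamard matrix. It is symmetric, has entries $\pm1$, and satisfies $H^2=hI$ and $\operatorname{tr}H=0$.

For $B$ in the support of $\mathcal D_r$, the *gadget* of $B$ is the $2K\times2K$ matrix
$$G(B)=\varepsilon\,B\otimes H\otimes J .$$
Put $m=\lfloor k/(4K)\rfloor$ and $k'=k-2K(m-1)\in[k/2,k]$. The model $P_B$ is the block model with the $k'\times k'$ kernel $G(B)\oplus0$.

We run the learner on $k\times k$ kernels of the form
$$A=G(B_1)\oplus\dots\oplus G(B_m)\oplus0 .$$
Their graphons lie in $\mathcal W_k$. We write $\theta=\varepsilon^2Kd/k^2$.

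**Algorithm A.2 (Reduction from testing to graphon learning).**

*Input:* a graph $Y$ and a pattern $B$.

1. Draw $j^*\in[m]$ uniformly, draw $B_j\sim\mathcal D_r$ for $j\ne j^*$, and draw uniform labels $\tilde z_i\in[k]$, all independently. Call vertex $i$ *new* if $\tilde z_i$ belongs to a gadget $j\ne j^*$.
2. Obtain $Y'$ from $Y$ by resampling every pair $ii'$ that contains a new vertex, with edge probability $\rho(1+A_{\tilde z_i\tilde z_{i'}})$. These entries of $A$ do not involve gadget $j^*$.
3. Run the learner on $Y'$ to obtain $\hat W$. Let $T(x,y)$ be the element of $\{0,1,2\}$ nearest to $|\hat W(x,y)/\rho-1|/\varepsilon$.
4. Perform $k(4r)^r$ independent trials. In each, draw $x\in[0,1]$ uniformly and let $S=\{y:T(x,y)\ne0\}$. If $S$ has positive measure, draw $y_1,\dots,y_r$ independently and uniformly from $S$.
5. Accept if in some trial the array $(T(y_a,y_b))_{a<b}$ matches $B$.

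Theorem 2.1 follows from three lemmas.

**Lemma A.3.** Suppose the learner achieves error $10^{-4}\theta k/d$ with probability at least $p$ on every graphon in $\mathcal W_k$. If $B\sim\mathcal D_r$ and $Y\sim P_B$, then Algorithm A.2 accepts with probability at least $p/4$.

**Lemma A.4.** If $B\sim\mathcal D_r$ and $Y\sim Q$ are independent, then Algorithm A.2 accepts with probability at most $2k(4r)^re^{-r(r-1)/16}$.

**Lemma A.5.** There are universal $c_2,C_2>0$ such that, if $\theta\le c_2$, every $P_B$ satisfies $\log\mathrm{Adv}_{\le n/k^2}(P_B,Q)^2\le C_2K^2\theta^4$.

*Proof of Theorem 2.1.* Suppose a learner as in Lemma A.3 runs in time $\exp(n^\delta)$. We will always take $r\ge10\sqrt{\log k}$, so for large $k$ the bound in Lemma A.4 is at most $e^{-r^2/20}$.

Let $p_B$ and $q_B$ be the acceptance probabilities under $P_B$ and $Q$ for a fixed pattern $B$. The first two lemmas give
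$$\mathbb E_B\big[p_B-\tfrac p8e^{r^2/20}q_B\big]\ge p/8 .$$
Hence some $B$ satisfies
$$p_B\ge p/8,\qquad q_B\le(8/p)\,e^{-r^2/20}.\tag{A.1}$$
Fix this $B$. Since $n^\delta\le n/k^2$, Lemma A.5 bounds the advantage in Conjecture 1.3. It remains to choose the parameters.

(a) Take $r=\lceil10\sqrt{\log k}\rceil$. Let $h\ge2$ be the least power of two with $rh\ge(k^2/d)^{2/3}$. Then $K\le2\max\{r,(k^2/d)^{2/3}\}$, which is at most $k/4$ for large $k$ because $d\ge k$.

Take $\theta=K^{-1/2}/16$, so that $\varepsilon^2=k^2/(16dK^{3/2})\le1/16$. The advantage is $O(1)$ by Lemma A.5. The test adds only polynomial time to the learner, and $q_B\to0$. This contradicts Conjecture 1.3(a). The excluded error $10^{-4}\theta k/d$ has the order stated in the theorem.

(b) Take $h=2$ and $r=\lceil\max\{10\sqrt{\log k},\,k^2/(16d)\}\rceil$. Then $K=2r\le k/4$ for large $k$. Let $\theta\le\min\{c_2,1/128\}$ be a constant with $4C_2\theta^4\le1/40$. Then $\varepsilon^2\le8\theta\le1/16$, and the squared advantage is at most $e^{r^2/40}$.

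The assumption on $d$ gives $r=O(n^{\delta/2})$, so the test adds time $\exp(o(n^\delta))$. By (A.1), $q_B$ times the squared advantage tends to zero. This contradicts Conjecture 1.3(b). ∎

### A.1 Proof of Lemma A.3

**The law of $Y'$.** Put $B_{j^*}=B$. Identify the $k'$ labels of $P_B$ with the labels in $[k]$ outside the gadgets $j\ne j^*$. Give each new vertex the label $\tilde z_i$, and give each other vertex its hidden label in $Y$.

Conditionally on $j^*,B_1,\dots,B_m$, these labels are independent and uniform in $[k]$. Given the labels, the edges of $Y'$ are independent with the probabilities prescribed by $A$. So $Y'\sim P_A$, and the tuple $(B_1,\dots,B_m,Y',\hat W)$ is independent of $j^*$.

**Good gadgets.** Note that $\theta k/d=\varepsilon^2K/k$. With probability at least $p$ there is a bijection $\phi$, chosen as a function of $A$ and $\hat W$ only, with
$$\|\hat W-W_A^\phi\|_2^2\le2\cdot10^{-4}\rho^2\varepsilon^2K/k .$$
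Let $T^\circ=|W_A^\phi/\rho-1|/\varepsilon$. There are disjoint *cells* $I_{j,a}$, for $j\in[m]$ and $a\in[r]$, each of measure $\mu=2h/k$, such that $T^\circ=|(B_j)_{ab}|$ on $I_{j,a}\times I_{j,b}$ and $T^\circ=0$ elsewhere. Let $I_j=\bigcup_aI_{j,a}$ and $E=\{T\ne T^\circ\}$.

On $E$ we have $|\hat W-W_A^\phi|\ge\rho\varepsilon/2$, so $|E|\le8\cdot10^{-4}K/k$. Set $\eta=1/200$. Since $m(r\mu)^2\ge K/(2k)$, it follows that $|E|\le\eta\,m(r\mu)^2/2$.

Call $j$ *good* if $|E\cap(I_j\times[0,1])|\le\eta(r\mu)^2$. At least half of the gadgets are good. By independence, $j^*$ is good with probability at least $p/2$.

**One trial.** Suppose $j=j^*$ is good. By Markov's inequality, with probability at least $r\mu/2$ the point $x$ lies in $I_j$ and its row of $E$ has measure at most $2\eta r\mu$. For such an $x$,
$$|S|\le2r\mu,\qquad|I_j\setminus S|\le2\eta r\mu .$$
Call $a$ *covered* if $|I_{j,a}\cap S|\ge\mu/2$. At most $4\eta r$ indices are not covered, and they lie in at most $4\eta r^2$ pairs.

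With probability at least $(4r)^{-r}$, we have $y_a\in I_{j,a}$ for every covered $a$. Conditionally on this event, those $y_a$ are independent and have densities at most $2/\mu$. So the expected number of covered pairs $a<b$ with $(y_a,y_b)\in E$ is at most $(4/\mu^2)\,\eta(r\mu)^2=4\eta r^2$.

With probability at least $1/2$ this number is at most $8\eta r^2$. In that case $T(y_a,y_b)\neq|B_{ab}|$ for at most $12\eta r^2\le\frac14\binom r2$ pairs, and the array matches $B$.

A trial therefore succeeds with probability at least $\frac{r\mu}{4}(4r)^{-r}\ge1/(k(4r)^r)$. Some trial succeeds with probability at least $1-1/e>1/2$, and the test accepts with probability at least $p/4$. ∎

### A.2 Proof of Lemma A.4

Steps 1–4 do not use $B$, and $Y$ is independent of $B$. So all the arrays produced in Step 4 are independent of $B$. Apply (3.1) and a union bound over the trials. ∎

### A.3 Proof of Lemma A.5

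The kernel $G(B)\oplus0$ is signed. It has rank at most $K$ and norm at most $\Lambda=2C_1\varepsilon\sqrt K$. The only nonempty even graph with fewer than four edges is the triangle. Its density is a multiple of $\operatorname{tr}G(B)^3$, which vanishes because $\operatorname{tr}H^3=h\operatorname{tr}H=0$.

By Lemma 3.1, Theorem 3.2(i) applies with $k'$ blocks, $R=K$, $\ell_0=4$ and $s=d\Lambda^2/k'^2\le16C_1^2\theta$. ∎

## B Unconditional low-degree lower bound

In this appendix, $K=\lfloor k/2\rfloor$ and $k$ is large. For $B$ in the support of $\mathcal D_K$, let $A_B=\varepsilon(B\otimes J)\oplus0$, of size $k\times k$, and let $W_B$ be its graphon. Then $\|A_B\|\le\Lambda:=2C_1\varepsilon\sqrt k$.

Set $\varepsilon^2=c_3k/d$, where $c_3\le1/16$ is a constant small enough that
$$\lambda:=C_0d\Lambda^2/k^2=4C_0C_1^2c_3\le e^{-40}.$$
Since $d\ge k$, we have $W_B\in\mathcal W_k$.

**Lemma B.1.** For each fixed $B'$,
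$$\Pr_{B\sim\mathcal D_K}\big[\mathrm{err}(W_B,W_{B'})<\varepsilon^2/100\big]\le2(K+1)^Ke^{-K(K-1)/16}.$$

*Proof.* Suppose the event holds, and choose $\phi$ with $\|W_B-W_{B'}^\phi\|_2^2<\rho^2\varepsilon^2/100$. The functions $|W_B/\rho-1|$ and $|W_{B'}^\phi/\rho-1|$ take values in $\{0,\varepsilon,2\varepsilon\}$. Hence they differ on a set of measure less than $1/100$.

For each $a\in[K]$, draw $y_a$ uniformly from the two blocks of $W_B$ indexed by $a$. These have total measure $2/k$. The expected number of pairs $a<b$ at which the two functions differ is at most $k^2/400\le\frac14\binom K2$.

So for some map $\sigma:[K]\to\{0,\dots,K\}$, the array $(|B'_{\sigma(a)\sigma(b)}|)_{a<b}$ matches $B$. Here row and column $0$ of $B'$ are taken to be zero. Apply (3.1) and a union bound over $\sigma$. ∎

*Proof of Theorem 2.2.* Put
$$L=\Big\lceil\frac{\log k}{10}\Big\rceil,\qquad X=\Big\lfloor\frac{0.9\log k}{\log L}\Big\rfloor,$$
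so that $k^{0.9}/L\le L^X\le k^{0.9}$. Let $\mathcal F$ be the set of isomorphism types of connected graphs with $\ell\le L$ and $\ell-v<X$.

**Choice of the pair.** Each graph in $\mathcal F$ is a tree on at most $L+1$ vertices plus at most $X$ edges. There are at most $4^v$ unlabeled trees on $v$ vertices, so
$$|\mathcal F|\le(L+1)\,4^{L+1}L^{2X}\le k^{1.95}.$$
For $\alpha\in\mathcal F$, the number $k^v\varepsilon^{-\ell}t(\alpha,A_B)$ is an integer of absolute value at most $(2k)^{L+1}$. Hence the vector $(t(\alpha,A_B))_{\alpha\in\mathcal F}$ takes at most $\exp(k^{1.96})$ values.

One of these values has $\mathcal D_K$-probability at least $\exp(-k^{1.96})$. Fix $B'$ attaining it. The bound in Lemma B.1 is $e^{-\Omega(k^2)}$, so some $B$ attains the same value and has
$$\mathrm{err}(W_B,W_{B'})\ge\varepsilon^2/100 .$$
Take $W=W_B$, $W'=W_{B'}$ and $c=c_3/100$.

**The advantage.** Apply Theorem 3.2(ii) with $D=n/k^2$. The terms with $\ell>L$ contribute at most
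$$k^2\sum_{\ell>L}\ell\lambda^\ell\le k^2(2\lambda)^L\le k^{-1}.$$
In the other terms, $\ell-v\ge X$ and $\ell k^2/n\le L/\log^4k\le L^{-3}$. They contribute at most
$$k^2L^{-3X}\sum_{\ell\ge3}\ell\lambda^\ell\le L^3k^{-0.7}.$$
Thus the squared advantage is at most $1+k^{-1/2}$, in either order of $W$ and $W'$.

Let $f$ be a nonconstant polynomial on graphs of degree at most $D$. Put $g=\mathbb E_Wf-\mathbb E_{W'}f$ and $V=\mathrm{Var}_{W'}f>0$. The polynomial $1+(g/V)(f-\mathbb E_{W'}f)$ shows that the squared advantage is at least $1+g^2/V$. So $g^2\le k^{-1/2}V$, and likewise with $W$ and $W'$ exchanged. ∎

*Proof of Corollary 2.3.* (a) The two target values differ by some $a\ge\sqrt{ck/d}$. If both mean squared errors were below $a^2/9$, the two means would differ by more than $a/3$, while both variances would be below $a^2/9$. This contradicts Theorem 2.2.

(b) Clip $\hat W$ to $[\rho-2\varepsilon\rho,\rho+2\varepsilon\rho]$, which does not increase its error. When the learner succeeds, $\mathrm{GW}(\hat W,W')^2$ is at most $\rho^2\varepsilon^2/1600$ if $W^\circ=W'$, and at least nine times that if $W^\circ=W$. It therefore suffices to compute this quantity to within $2\nu$, where $\nu=\rho^2\varepsilon^2/800$. We use the sampling method of [AFK02].

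The quantity equals the minimum of $\pi^\top\Gamma\pi$ over couplings $\pi$ of the block masses of $\hat W$ and $W'$, where
$$\Gamma_{(i,a),(i',a')}=(\hat W_{ii'}-W'_{aa'})^2\in[0,16\rho^2\varepsilon^2].$$
Let $\pi^*$ be optimal. By Hoeffding's inequality, some average $u$ of $O(\log n)$ columns of $\Gamma$ satisfies $\|\Gamma\pi^*-u\|_\infty\le\nu$.

For every such average $u$, minimize $\langle u,\pi\rangle$ over couplings with $\|\Gamma\pi-u\|_\infty\le\nu$. This is a linear program. Return the least value of $\pi^\top\Gamma\pi$ found. For the right $u$,
$$\pi^\top\Gamma\pi\le\langle u,\pi\rangle+\nu\le\langle u,\pi^*\rangle+\nu\le\pi^{*\top}\Gamma\pi^*+2\nu .\qquad∎$$

## C Learning the symmetric block model

Let $M=I-\frac1k\mathbf 1\mathbf 1^\top$. Then $M^2=M$ and $\mathbb E\,M_{z_1z_2}^2=(k-1)/k^2$.

*Proof of Theorem 2.4(a).* Let $\bar t$ be the average of $\bar Y_{ij}\bar Y_{jl}\bar Y_{il}$ over all triangles. Its mean is $\varepsilon^3(k-1)/k^3$.

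To bound its variance, note that $\mathbb E[\bar Y_{ij}^2\mid z]\le3/\rho$. There are three cases.

- Triangles with at most one common vertex are uncorrelated. By symmetry, the mean of a triangle given one label does not depend on that label.
- Two distinct triangles sharing the edge $12$ have covariance at most $\mathbb E[\bar Y_{12}^2(\varepsilon^2M_{z_1z_2}/k)^2]\le3\varepsilon^4/(\rho k^3)$.
- A single triangle has variance at most $27/\rho^3$.

Hence $\mathrm{Var}\,\bar t=O\big(d^{-3}+\varepsilon^4/(ndk^3)\big)$.

Let $\hat\varepsilon^3$ be $k^3\bar t/(k-1)$ clipped to $[0,1]$, and output the graphon of $\hat\varepsilon M$. Its error is at most $(\hat\varepsilon-\varepsilon)^2/k$. With $\zeta=\hat\varepsilon^3-\varepsilon^3$, we have
$$\mathbb E\zeta^2=O\Big(\frac{k^4}{d^3}+\frac{\varepsilon^4k}{nd}\Big),\qquad|\hat\varepsilon-\varepsilon|\le\min\{|\zeta|^{1/3},\,|\zeta|/\varepsilon^2\}.$$
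If the first variance term is the larger one, Jensen's inequality gives $\mathbb E(\hat\varepsilon-\varepsilon)^2=O(k^{4/3}/d)$. Otherwise $\mathbb E(\hat\varepsilon-\varepsilon)^2=O(k/(nd))$. In both cases the expected error is $O(k^{1/3}/d)$. ∎

*Proof of Theorem 2.4(b).* Take $\varepsilon^2=10Ck^{4/3}/d$, which is at most $1$ for large $n$. The graphon of $\varepsilon M$ has error $\varepsilon^2(k-1)/k^2\ge5Ck^{1/3}/d$ from the constant graphon $\rho$.

Given the supposed learner, accept if $\|\hat W-\rho\|_2^2>C\rho^2k^{1/3}/d$. This test accepts with probability $o(1)$ under $Q$. By the triangle inequality, it accepts with probability $1-o(1)$ under $P_{\varepsilon M}$.

For connected $\alpha$, expand $\prod_{ij\in\alpha}(\mathbf 1_{z_i=z_j}-1/k)$ over the subsets $\beta\subseteq\alpha$ on which the indicator is chosen. On the vertex set of $\alpha$, the graph $\beta$ has at most $1+\ell-\ell(\beta)$ components. So each term has expectation at most $k^{1-v}$ in absolute value, and $|t(\alpha,\varepsilon M)|\le k^{1-v}(2\varepsilon)^\ell$.

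Theorem 3.2(i) applies with $R=k$, $\Lambda=2\varepsilon$, $\ell_0=3$ and $s=40Ck^{-2/3}$. The advantage is $O(1)$, which contradicts Conjecture 1.3(a). ∎

## D Low-degree bounds

### D.1 Proof of Lemma 3.1

Exchanging the two sign coordinates in the label of vertex $i$ preserves the law of the labels. It multiplies $\prod_{ij\in\alpha}A_{z_iz_j}$ by $(-1)^{\Delta_i}$, which proves the first claim. A similar symmetrization is used in [CV26].

The second claim is an easy case of the bounds in [MS12]. Let $\alpha$ be connected and even, with Euler tour $i_1,\dots,i_\ell$. Then $k^vt(\alpha,A)$ is the sum of $A_{a_1a_2}\cdots A_{a_\ell a_1}$ over all sequences in $[k]^\ell$ with $a_j=a_{j'}$ whenever $i_j=i_{j'}$.

Write each constraint as $\mathbf 1_{a=a'}=\mathbb E[g_ag_{a'}]$, using a fresh uniform $g\in\{\pm1\}^k$. The sum becomes $\mathbb E\operatorname{tr}(D_1A\cdots D_\ell A)$ for random diagonal sign matrices $D_j$. Each such trace has absolute value at most $\mathrm{rank}(A)\|A\|^\ell$. ∎

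### D.2 The certificate

Given kernels $A,A'$, define numbers $\kappa_\alpha$ recursively by
$$t(\alpha,A)=\sum_{\beta\subseteq\alpha}\kappa_\beta\,t(\alpha\setminus\beta,A').\tag{D.1}$$
Then $\kappa_\emptyset=1$. The solution is unique and $t$ is multiplicative over components, so $\kappa$ is multiplicative too. The next lemma follows the method of [SW22, RSWY23, SW25, SGSW26].

**Lemma D.1.** If $A'$ has entries in $[-\frac12,\frac12]$, then
$$\log\mathrm{Adv}_{\le D}(P_A,P_{A'})^2\le\sum_{\substack{\alpha\text{ connected}\\1\le\ell(\alpha)\le D}}\kappa_\alpha^2\,(8\rho)^{\ell(\alpha)}.$$

*Proof.* Work under $P_{A'}$. Given $z$, the $\bar Y_{ij}$ are independent with means $A'_{z_iz_j}$. Their variances satisfy $\sigma_{ij}^2\ge1/(8\rho)$, because the edge probabilities lie in $[\rho/2,3/4]$. Put
$$\xi_{ij}=\frac{\bar Y_{ij}-A'_{z_iz_j}}{\sigma_{ij}^2},\qquad U=\sum_{\ell(\beta)\le D}\kappa_\beta\,\xi^\beta,$$
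where $\xi^\beta=\prod_{ij\in\beta}\xi_{ij}$.

We have $\mathbb E[\xi^\beta\bar Y^\alpha]=\mathbf 1_{\beta\subseteq\alpha}\,t(\alpha\setminus\beta,A')$. By (D.1), $\mathbb E[Uf]=\mathbb E_{P_A}f$ for every $f$ of degree at most $D$. The $\xi^\beta$ are orthogonal, so Cauchy–Schwarz gives
$$\mathrm{Adv}_{\le D}^2\le\mathbb EU^2\le\sum_{\ell(\beta)\le D}\kappa_\beta^2(8\rho)^{\ell(\beta)}.$$
Now factor over components and use $1+x\le e^x$. ∎

**Lemma D.2.** Let $A,A'$ be signed $k\times k$ kernels of norm at most $\Lambda$. Then $\kappa_\alpha=0$ unless $\alpha$ is even. For connected even $\alpha$,
$$|\kappa_\alpha|\le k^{1-v}(12\Lambda)^\ell\prod_i\Delta_i^{\Delta_i/2}.$$

*Proof.* The first claim follows by induction from (D.1), since an edge-disjoint union of even graphs is even. Fix a connected even $\alpha$.

**An auxiliary variable.** For connected $\gamma\subseteq\alpha$, write $t(\gamma,A)=w(\gamma)\,k^{1-v(\gamma)}\Lambda^{\ell(\gamma)}$. By Lemma 3.1, $|w(\gamma)|\le1$, and $w(\gamma)=0$ unless $\gamma$ is even.

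For $y\in\mathbb C$, let $t_y(\beta)$ be the product of $w(\gamma)y^{v(\gamma)-1}$ over the components $\gamma$ of $\beta$. Define $t'_y$ from $A'$ in the same way. Let $\kappa_\beta(y)$ solve (D.1) with $t_y,t'_y$ in place of the two densities. Then $\kappa_\alpha=\Lambda^\ell\kappa_\alpha(1/k)$.

Unrolling the recursion shows that each monomial of $\kappa_\alpha(y)$ has degree $\sum_j(v(\gamma_j)-1)$ for some partition of $\alpha$ into connected graphs $\gamma_j$. Spanning trees of the $\gamma_j$ together connect $\alpha$, so this degree is at least $v-1$. By the Schwarz lemma, it suffices to prove
$$|\kappa_\alpha(y)|\le12^\ell\prod_i\Delta_i^{\Delta_i/2}\qquad\text{for }|y|\le1.\tag{D.2}$$

**A zero-free polydisc.** Let $N$ be the normalized adjacency matrix of $\alpha$, with $N_{ij}=(\Delta_i\Delta_j)^{-1/2}$ for $ij\in\alpha$. Then $\|N\|=1$. Take complex variables with $|x_{ij}|\le N_{ij}/4$.

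For a set $S$ of vertices of $\alpha$, let $Z_S=\sum_\beta t_y(\beta)x^\beta$, summed over all $\beta\subseteq\alpha$ whose endpoints lie in $S$. We claim that, for $i\in S$,
$$Z_{S-i}\ne0\qquad\text{and}\qquad|Z_S/Z_{S-i}-1|\le1/2.\tag{D.3}$$
We use the standard induction on $|S|$ for polymer models [Dob96], starting from $Z_\emptyset=1$. Separating the component that contains $i$ gives
$$Z_S=Z_{S-i}+\sum_{\gamma\ni i}t_y(\gamma)\,x^\gamma\,Z_{S\setminus V(\gamma)},$$
where $\gamma$ ranges over nonempty connected even subgraphs of $\alpha$ inside $S$. By induction, $Z_{S-i}\neq0$ and
$$|Z_{S\setminus V(\gamma)}/Z_{S-i}|\le2^{v(\gamma)-1}\le2^{\ell(\gamma)}.$$
Each $\gamma$ has an Euler tour starting at $i$, and different graphs give different closed walks. Therefore
$$|Z_S/Z_{S-i}-1|\le\sum_{j\ge3}2^{-j}(N^j)_{ii}\le1/4,$$
which proves (D.3).

**Cauchy's estimate.** Let $Z$ be $Z_S$ for the full vertex set, and let $Z'$ be its analogue for $t'_y$. By (D.3), $|Z|\le(3/2)^v$ and $|Z'|\ge2^{-v}$ on the polydisc. So $Z/Z'$ is analytic there and is bounded by $3^v\le3^\ell$.

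Compare multilinear coefficients in $Z=(Z/Z')\,Z'$. They satisfy the recursion (D.1), so the coefficient of $x^\alpha$ in $Z/Z'$ is $\kappa_\alpha(y)$. Cauchy's estimate gives
$$|\kappa_\alpha(y)|\le3^\ell\prod_{ij\in\alpha}\frac4{N_{ij}}=12^\ell\prod_i\Delta_i^{\Delta_i/2}.$$
This is (D.2). ∎

**Lemma D.3.** For $v\le\ell$, the sum of $\prod_i\Delta_i^{\Delta_i}$ over all graphs on $[n]$ with $v$ non-isolated vertices and $\ell$ edges is at most $81^\ell n^v\ell^{\ell-v}$.

*Proof.* There are at most $n^v/v!$ vertex sets, and at most $4^\ell$ degree sequences on each. By the configuration model, a degree sequence is realized by at most
$$\frac{(2\ell-1)!!}{\prod_i\Delta_i!}\le\frac{\ell^\ell}{\prod_i\Delta_i!}$$
simple graphs. Finally, $\prod_i(\Delta_i^{\Delta_i}/\Delta_i!)\le e^{2\ell}$, $\ell^v/v!\le e^\ell$ and $4e^3<81$. ∎

### D.3 Proof of Theorem 3.2

Fix $v\le\ell$. Suppose every connected $\alpha$ with these parameters satisfies
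$$|\kappa_\alpha|\le R\,k^{-v}(12\Lambda)^\ell\prod_i\Delta_i^{\Delta_i/2}.$$
By Lemma D.3, their total contribution to the sum in Lemma D.1 is at most
$$R^2k^{-2v}\,(144\cdot8\cdot81\,\Lambda^2\rho)^\ell\,n^v\ell^{\ell-v}\le R^2(C_0s)^\ell\Big(\frac{\ell k^2}{n}\Big)^{\ell-v}.\tag{D.4}$$
Here we used $\Lambda^2\rho=sk^2/n$.

(i) Take $A'=0$, so that $\kappa_\alpha=t(\alpha,A)$. Trees contribute nothing, and every other connected graph has $v\le\ell$. Since $\ell k^2/n\le1$, summing (D.4) gives
$$R^2\sum_{\ell\ge\ell_0}\ell\,(C_0s)^\ell=O(R^2s^{\ell_0}).$$

(ii) By Lemma D.2, only even graphs contribute, so $3\le v\le\ell$, and (D.4) holds with $R=k$. Suppose $\alpha$ is connected with $\ell\le L$ and $\ell-v<X$. Its connected subgraphs satisfy the same two conditions, because the cycle rank $\ell-v+1$ cannot increase on passing to a subgraph. So the densities of $A$ and $A'$ agree on every subgraph of $\alpha$, and (D.1) gives $\kappa_\alpha=0$. Summing (D.4) over the remaining pairs $(v,\ell)$ completes the proof. ∎
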